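# Near-Optimal First- and Zero-Order Algorithms for Stochastic Convex Optimization under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex stochastic problems with an $(L_0,L_1)$-smooth objective. For $L_0=0$, Lobanov and Gasnikov obtained $\mathcal O(L_1R\log\frac1\varepsilon)$ iterations with batches of order $\varepsilon^{-3}$, for first- and zero-order oracles. We improve their guarantees for all $L_0\ge0$, without assuming that a minimizer exists. For biased gradients of bounded variance, we prove in expectation the optimal complexity that was previously known in probability. For a two-point zero-order oracle and $L_0=0$, a single method attains, up to logarithms,
$$N=(L_1R)^{2/3},\qquad T=d(L_1R)^{2/3}+\frac{d\sigma^2R^2}{\varepsilon^2},\qquad \Delta=\frac{\varepsilon}{\sqrt d\,L_1R},$$
where $N$ counts iterations, $T$ counts oracle calls and $\Delta$ is the admissible adversarial noise. We prove that all three are optimal up to logarithms in high dimension. The lower bound $d(L_1R)^{2/3}$ holds even for randomized methods that see exact function values.

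## 1 Introduction

Many objectives can be accessed only through random samples. We consider the problem
$$\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}f(x,\xi)\big\},\tag{1}$$
where $f$ is convex and $(L_0,L_1)$-smooth. A first-order method observes
$$\mathbf g(x,\xi)=\nabla f(x,\xi)+\mathbf b(x),\qquad \mathbb E\nabla f(x,\xi)=\nabla f(x),\tag{2}$$
and a zero-order method observes noisy values of $f(\cdot,\xi)$.

Lobanov and Gasnikov [1] analyzed clipped and normalized SGD (ClipSGD, NSGD) for this problem. When $L_0=0$, their bound for NSGD gives expected error $\varepsilon$ after $\mathcal O(L_1R\log(F/\varepsilon))$ iterations with batch size $\mathcal O(\sigma^2MR^3/\varepsilon^3)$. Here $R$ is the distance to a minimizer, $F$ is the initial gap, $\sigma^2$ is the variance and $M$ bounds the gradient norms. They extended this to biased and zero-order oracles. Rudomanov, Fomin, Gasnikov and Stonyakin [2, 3] have since determined the first-order complexity in probability. Three issues remain.

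**Guarantees in expectation.** A failed run can have error exponential in $L_1R$. Making the failure probability correspondingly small multiplies the statistical term of [3] by $L_1R$. It also needs light tails, because the finite-variance theorem of [3] allows only inverse-polynomial failure probabilities.

**The regime $L_0=0$.** A nonconstant $(0,L_1)$-smooth function has no minimizer. Bounds in terms of the distance to a minimizer therefore do not apply.

**Three criteria for zero-order methods.** These methods are judged in [1] by iterations, oracle calls and admissible noise. First-order lower bounds do not determine any of the three.

These issues lead to our question:

> *Can one algorithm for problem (1) be optimal in iterations, oracle calls and admissible noise at the same time?*

### 1.1 Main Contributions

- We replace the contraction factor $1-\Theta(1/(L_1R))$ of [1] by $\big(1+\Theta(\min\{1,\sqrt N/(L_1R)\})\big)^{-1/4}$. The remaining summands become $L_0R^2/N^2+\sigma R/\sqrt{NB}+\zeta R$, where $B$ is the batch size and $\zeta$ bounds the bias. The bound is in expectation, holds for every $B\ge1$ and does not involve $M$ (Theorem 3.1).
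- We remove the initial gap from this bound once $N\gtrsim1+L_1R$. For $L_0=0$, the number of iterations then does not depend on $\varepsilon$ (Theorem 4.1).
- We give a zero-order method that improves on [1] in all three criteria (Theorem 5.1 and Table 1).
- For $L_0=0$, we prove matching bounds for each criterion, up to logarithms (Theorem 5.2). To our knowledge, they are the first zero-order lower bounds for convex problems that involve $L_1$.

### 1.2 Formal Setting and Assumptions

**Notations.** Norms are Euclidean, the starting point is the origin, and $\mathbb B(r)=\{x:\|x\|\le r\}$. We write $\Pi_Q$ for the projection onto $Q$ and $\mathcal P$ for probability. The letters $c,C$ denote positive absolute constants, which $\lesssim$ and $\asymp$ hide. For any $R>0$ put
$$f_R=\min_{\mathbb B(R)}f,\qquad \kappa=L_1R.$$
A point $x$ is an *$\varepsilon$-solution* if $f(x)\le f_R+\varepsilon$. Let $F>0$ be a known upper bound on $f(0)-f_R$, with $F=\infty$ if none is known. Define
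$$N_*=1+\sqrt{\frac{L_0R^2}{\varepsilon}}+\min\big\{\kappa,(\kappa\ell)^{2/3}\big\},\qquad \ell=\log\Big(2+\frac F\varepsilon\Big).$$
For $F=\infty$ the minimum is read as $\kappa$.

**Table 1.** The regime $L_0=0$, with $\kappa\ge1$ and small $\varepsilon$. Logarithms, including $\ell$, are omitted.

| Oracle | Result | Iterations $N$ | Calls $T$ | Noise $\Delta$ |
|---|---|---|---|---|
| First-order | NSGD [1] | $\kappa$ | $\kappa\sigma^2MR^3/\varepsilon^3$ | n/a |
| First-order | Theorem 3.1 | $\kappa^{2/3}$ | $\kappa^{2/3}+\sigma^2R^2/\varepsilon^2$ | n/a |
| Zero-order | ZO-NSGD [1] | $\kappa$ | $d\kappa\tilde\sigma^2MR^3/\varepsilon^3$ | $\varepsilon^3/(d\kappa MR^2)$ |
| Zero-order | Theorem 5.1 | $\kappa^{2/3}$ | $d\kappa^{2/3}+d\sigma^2R^2/\varepsilon^2$ | $\varepsilon/(\sqrt d\kappa)$ |
| Zero-order | Theorem 5.2 (best possible) | $\kappa^{2/3}$ | $d\kappa^{2/3}+d\sigma^2R^2/\varepsilon^2$ | $\varepsilon/(\sqrt d\kappa)$ |

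Here $\tilde\sigma^2$ bounds the uncentered second moment of the stochastic gradient.

**Assumptions on the objective.**

**Assumption 1.1.** The function $f$ is convex and differentiable. For $\|y-x\|\le1/L_1$,
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\|y-x\|.$$

**Remark 1.2.** If a minimizer lies in $\mathbb B(R)$, then $f_R=f^*$ and our criterion is the usual one. It stays meaningful when $L_0=0$. A reference point is used for a similar purpose, in one special case, in the last appendix of [1].

**Assumptions on the oracle.**

**Assumption 1.3.** For all $x$, we have $\|\mathbf b(x)\|\le\zeta$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

### 1.3 Paper Organization

Section 2 reviews earlier work. Sections 3 and 4 treat clipping and normalization. Section 5 gives the zero-order method and the lower bounds. Section 6 discusses limitations, and Section 7 concludes. All proofs are in the Appendix.

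## 2 Related Works

**Algorithms under $(L_0,L_1)$-smoothness.** The condition comes from [4]. Deterministic acceleration was studied in [5, 6], and the exponent $2/3$ appears in [5]. Stochastic convex problems were treated in [7–10].

The closest works are [2, 3], which assume $L_0>0$ and a minimizer in $\mathbb B(R)$. With exact gradients, [2] attains $N_*$ up to a logarithm and proves lower bounds for $F=\infty$ and $F=4\varepsilon$. For sub-Gaussian noise, $4\varepsilon\le L_0R^2$ and failure probability $\beta\le1/4$, the complexity found in [3] is
$$\Theta\Big(1+\sqrt{L_0R^2/\varepsilon}+\kappa+\frac{\sigma^2R^2}{\varepsilon^2}\log\frac e\beta\Big).\tag{3}$$
That paper also covers finite moments and bias $\mathcal O(\varepsilon/R)$ when $\beta$ is not too small. The guarantees in expectation that it surveys are unaccelerated. One example is $\tilde{\mathcal O}(\kappa^4+L_0R^2/\varepsilon+\sigma^2R^2/\varepsilon^2)$ from [10].

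Our Algorithms 1 and 2 are close variants of the two stages in [3], and we claim no novelty for that design. Choosing the weight from an independent sample is the double sampling of [7]. The damped update follows [11]. *Our first-order contribution is the analysis in expectation and without a minimizer.*

**Zero-order algorithms.** The two-point estimator and the term $d\sigma^2R^2/\varepsilon^2$ are classical [12–14]. Risteski and Li [15] found the admissible noise for Lipschitz convex functions by hiding a direction inside a radial function, and we adapt that idea. Admissible noise under standard smoothness is studied in [16, 17].

Our bound on oracle calls starts from Nemirovski's chain [18]. It borrows the idea of a wall from [19], and that of forcing independent near-null vectors of a random matrix from [20]. *We add two ingredients: a chain whose spacing grows with the distance to a hidden subspace, and a perturbation that limits the information in an exact function value.*

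## 3 Accelerated Clipped Stochastic Gradient Descent

Fix $N$ and a hyperparameter $\lambda>0$. Set
$$Q=\mathbb B(2R),\quad D=4R,\quad w=\frac{4D}{\sqrt N},\quad \tau=\min\Big\{1,\frac{\sqrt N}{128\kappa}\Big\},\quad \Lambda=\frac{16\lambda N^2}{R^2}.$$
A *batch* at $x$ is the mean of $B$ fresh answers of oracle (2) at $x$.

**Algorithm 1 (Accelerated ClipSGD).** Input: $x^0=z^0\in Q$ and $A_0>0$. For $k=0,\dots,N-1$:

1. Set $\alpha_k=\min\{\tau A_k,\sqrt{A_k/\Lambda}\}$ and $y^k=(A_kx^k+\alpha_kz^k)/(A_k+\alpha_k)$.
2. Draw two independent batches $h^k,g^k$ at $y^k$.
3. Set $a_k=\min\{\alpha_k,w/\|h^k\|\}$ and $A_{k+1}=A_k+a_k$.
4. Set $x^{k+1}=\big(A_kx^k+a_k(z^k-4a_kh^k)\big)/A_{k+1}$ and $z^{k+1}=\Pi_Q(z^k-a_kg^k)$.

Return $x^N$.

> **Theorem 3.1.** Let Assumptions 1.1 and 1.3 hold, let $F<\infty$, and let
> $$\lambda\ge\frac{L_0R^2}{N^2}+\frac{\sigma R}{\sqrt{NB}}+\zeta R.\tag{4}$$
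> Then Algorithm 1 with $x^0=0$ and $A_0=4D^2/F$ satisfies
> $$\mathbb E\big(f(x^N)-f_R\big)_+\le2F(1+\tau)^{-N/4}+C\lambda.$$

For $N\le\kappa^2$ the first summand is at most $2F\exp(-cN^{3/2}/\kappa)$, against $F\exp(-cN/\kappa)$ in [1]. The bias enters only through $\zeta R$.

## 4 Normalized Stochastic Gradient Descent as a Warm Start

The gap $F$ may be unknown or exponentially large. A preliminary run with long normalized steps removes it from the bound.

**Algorithm 2 (NSGD warm start).** Set $z^0=0$. For $k=0,\dots,N-1$:

1. Draw two independent batches $h^k,g^k$ at $z^k$.
2. Set $m_k=\max\{\|h^k\|,\Lambda D\}$, $a_k=w/m_k$ and $z^{k+1}=\Pi_Q(z^k-a_kg^k)$.

Choose $j$ minimizing $m_j$. Return the output $\hat x$ of Algorithm 1 started at $z^j$ with $A_0=D/m_j$.

> **Theorem 4.1.** Let Assumptions 1.1 and 1.3 and condition (4) hold. If $N\ge2^{12}(1+\kappa)$, then Algorithm 2 satisfies
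> $$\mathbb E\big(f(\hat x)-f_R\big)_+\le C\lambda.$$

The *combined method* runs Algorithm 1 if $(\kappa\ell)^{2/3}<\kappa$, and Algorithm 2 otherwise. In the first case $\ell^2<\kappa$, so $\ell\lesssim(\kappa\ell)^{2/3}$. Hence, for $\zeta\le c\varepsilon/R$, the combined method has expected error at most $\varepsilon$ with
$$N\lesssim N_*,\qquad T\lesssim N_*+\frac{\sigma^2R^2}{\varepsilon^2}.$$
For $F=\infty$ and $\varepsilon\le cL_0R^2$, this value of $T$ is optimal up to a constant, by (3) and Markov's inequality.

## 5 Zero-Order Algorithms

The method now sees only $\tilde f(x,\xi)=f(x,\xi)+\delta(x)$, where $|\delta(x)|\le\Delta$. Each sample $\xi$ can be used at two points. We assume that $d\ge2$, that $f(\cdot,\xi)$ is continuously differentiable, and that the variance bound of Assumption 1.3 holds.

### 5.1 The Method

**Algorithm 3.** Run the combined method with $(2L_0,2L_1,2R,2F)$ in place of $(L_0,L_1,R,F)$. Replace oracle (2) by
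$$\frac d{2\gamma}\big(\tilde f(x+\gamma e,\xi)-\tilde f(x-\gamma e,\xi)\big)e,\qquad e\text{ uniform on the unit sphere}.\tag{5}$$

> **Theorem 5.1.** Let Assumption 1.1 hold, let $\beta\in(0,1/2)$, and let
> $$0<\gamma\le\min\Big\{R,\frac1{3L_1},\sqrt{\frac\varepsilon{L_0}}\Big\},\qquad \Delta\le\frac{\varepsilon\gamma}{\sqrt d\,R}.$$
> There are choices of $N$, $B$ and $\lambda$ for which Algorithm 3 stays in $\mathbb B(7R)$ and uses $\mathcal O(N_*)$ iterations and
> $$T\lesssim dN_*\log\frac{N_*}\beta+\frac{d(\sigma^2+L_0^2\gamma^2)R^2}{\varepsilon^2}$$
> calls. Its output satisfies $\mathbb E\big[(f(\hat x)-f_R)_+\mathbf 1_{\mathcal E}\big]\le C\varepsilon$ for an event $\mathcal E$ of probability at least $1-\beta$.

With $\beta=1/8$, the output is an $\mathcal O(\varepsilon)$-solution with probability at least $3/4$. If $\|\nabla f\|\le M$ on $\mathbb B(7R)$, then $\beta=\min\{1/8,\varepsilon/(MR)\}$ gives expected error $\mathcal O(\varepsilon)$, and $M$ enters only through a logarithm.

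The largest admissible $\gamma$ gives
$$\Delta\asymp\frac{\varepsilon}{\sqrt d\,\big(1+L_1R+\sqrt{L_0R^2/\varepsilon}\big)}.$$
For $L_0=0$ the smoothing radius does not shrink with $\varepsilon$, which is why $\Delta$ is linear in $\varepsilon$. The bounds in [1] are quadratic for ZO-ClipSGD and cubic for ZO-NSGD.

### 5.2 Lower Bounds

Consider a randomized method that makes at most $T$ queries in $N$ rounds. The queries of a round may be at different points and may depend on all earlier rounds. All queries and the output lie in $\mathbb B(10R)$.

Call the method *successful* if it returns an $\varepsilon$-solution with probability at least $1/2$, for every convex $(0,L_1)$-smooth $f$ with $f(0)-f_R\le5\varepsilon$ and every oracle of the stated type.

> **Theorem 5.2.** Let $\kappa\ge C$ and $d\ge\kappa^3$. A successful method obeys the following bounds.
>
> **(a)** With exact values and gradients, if $T\le\exp(d^{1/10})$, then $N\ge c(\kappa/\log\kappa)^{2/3}$.
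>
> **(b)** With exact values only, $T\ge c\,d(\kappa/\log\kappa)^{2/3}/\log d$.
>
> **(c)** With the two-point oracle of variance $\sigma^2$ and $\Delta=0$, we have $T\ge c\,d\sigma^2R^2/\varepsilon^2$.
>
> **(d)** With values corrupted at level $\Delta$ and $\sigma=0$, if $T\le\exp(d^{1/10})$, then
> $$\Delta\le C\,\frac{\varepsilon\log\kappa\,\sqrt{\log(T+2)}}{\sqrt d\,\kappa}.$$

Each bound holds separately. For example, no polynomial batch size improves $N$ or $\Delta$ by more than logarithms, and exact values do not improve $T$ by more than logarithms. Algorithm 3 attains all four bounds together, up to logarithms.

## 6 Discussion and Future Works

Three questions remain open.

- Our matching statements hide the factor $\ell^{2/3}$. Without a bound on the initial gap, we only place the noiseless zero-order complexity between $d\kappa^{2/3}$ and $d\kappa$, up to logarithms.
- For $L_0>0$, the largest noise level adds up to $dL_0R^2/\varepsilon$ calls. This term is dominated when $L_0\varepsilon\le\sigma^2$, and a smaller $\gamma$ removes it. We do not know whether this trade-off is necessary.
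- Theorem 5.2 needs high dimension and queries in a ball. We do not determine the complexity in low dimension.

The constants are not optimized, and we report no experiments.

## 7 Conclusion

We strengthened the guarantees of [1] for unbiased, biased and zero-order oracles. The optimal first-order complexity holds in expectation under bounded variance, and the upper bound extends to objectives without a minimizer. For $L_0=0$ and large $d$, one zero-order method is optimal up to logarithms in iterations, oracle calls and admissible noise.

---

# APPENDIX

## A Auxiliary Results

**Generalized smoothness.** Integrating Assumption 1.1 gives, for $\|y-x\|\le1/L_1$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12(L_0+L_1\|\nabla f(x)\|)\|y-x\|^2.\tag{6}$$
Applying the assumption along a fine subdivision of a segment gives, for $\|y-x\|\le\rho$,
$$\|\nabla f(y)\|\le e^{L_1\rho}\big(\|\nabla f(x)\|+L_0\rho\big).\tag{7}$$
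By Grönwall's inequality, a $C^2$ function with $\|\nabla^2f\|\le K\|\nabla f\|$ is $(0,2K)$-smooth.

**A substitute for the minimizer.** If $u$ minimizes $f$ over $\mathbb B(2R)$, then
$$f(u)+R\|\nabla f(u)\|\le f_R.\tag{8}$$
Indeed, optimality gives $\langle\nabla f(u),u\rangle=-2R\|\nabla f(u)\|$. So $\langle\nabla f(u),x-u\rangle\ge R\|\nabla f(u)\|$ for $x\in\mathbb B(R)$, and convexity gives (8).

**Inequalities on the sphere** (see [21]). Let $e,e_1,\dots,e_B$ be independent and uniform on the unit sphere of $\mathbb R^d$, where $d\ge2$. The Poincaré inequality states
$$\operatorname{Var}\psi(e)\le\frac{\mathbb E\|\nabla\psi(e)\|^2}{d-1}.$$
If $\Psi(e_1,\dots,e_B)$ is $K$-Lipschitz in the Euclidean norm of $\mathbb R^{dB}$, the tensorized logarithmic Sobolev inequality gives
$$\mathbb Ee^{\Psi-\mathbb E\Psi}\le e^{K^2/d},\qquad \mathcal P(\Psi>\mathbb E\Psi+r)\le e^{-dr^2/(4K^2)}.\tag{9}$$
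We also use the cap bound $\mathcal P(|\langle e,x\rangle|>\theta\|x\|)\le2e^{-d\theta^2/2}$.

## B Accelerated ClipSGD (Proof of Theorem 3.1)

### B.1 A common oracle model

We treat oracles (2) and (5) together. Suppose that, given the past, a batch at $x$ equals $\nabla f(x)+b+\eta+\nu$, where $b$ is determined by the past. Write $G=\|\nabla f(x)\|$ and assume, conditionally on the past,
$$\|b\|\le\frac\lambda R,\qquad\mathbb E\eta=0,\qquad \mathbb E\|b+\eta\|^2\le s^2:=\frac{N\lambda^2}{R^2},\tag{10}$$
$$\mathcal P\Big(\|\nu\|>\frac G6\Big)\le\frac\beta{8N},\qquad \mathbb Ee^{\langle v,\nu\rangle}\le\exp\frac{G^2\|v\|^2}{4\log(4/\beta)}\quad\text{for all }v.\tag{11}$$
Assume also that $\lambda\ge L_0R^2/N^2$. Then
$$\Lambda\ge16L_0,\qquad Ns^2/\Lambda\le\lambda.$$
Under (4), oracle (2) fits this model with $\nu=0$.

Fix a deterministic $u\in Q$. At step $k$ of either algorithm we use the following notation:

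- $G_k$ is the norm of the true gradient at the query point, and $H_k=\|h^k\|$;
- $p_k$ and $q_k$ are the values of $\|b+\eta\|$ for $h^k$ and $g^k$;
- $\eta_k$ and $\nu_k$ are the noise components of $g^k$.

Let $\mathcal E$ be the event that every batch has $\|\nu\|\le G/6$ and that, in each of the at most two stages,
$$\sum_ka_k\langle\nu_k,u-z^k\rangle\le D^2+\frac14\sum_ka_k^2G_k^2.\tag{12}$$
The weight $a_k$ is known before $g^k$ is drawn, and $\|u-z^k\|\le D$. By (11), the process
$$\exp\Big(\frac{\log(4/\beta)}{D^2}\sum_{i<k}\big[a_i\langle\nu_i,u-z^i\rangle-\tfrac14a_i^2G_i^2\big]\Big)$$
is a supermartingale. So (12) fails with probability at most $\beta/4$ per stage. There are at most $4N$ batches, hence $\mathcal P(\mathcal E)\ge1-\beta$. If $\nu=0$, then $\mathcal E$ always holds.

### B.2 One iteration

**Lemma B.1.** Let $\Phi_k=A_k(f(x^k)-f(u))+\frac12\|z^k-u\|^2$. Every step of Algorithm 1 satisfies
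$$\begin{aligned}\Phi_{k+1}-\Phi_k\le{}&-a_k^2\big(\tfrac12G_k^2+H_k^2\big)+a_k\langle g^k-\nabla f(y^k),u-z^k\rangle\\&+a_k^2\big(2\|h^k-\nabla f(y^k)\|^2+\|g^k-\nabla f(y^k)\|^2\big).\end{aligned}$$

*Proof.* Drop the index $k$. Put $\theta=a/\alpha\in(0,1]$, $A'=A+\alpha$, $t=4a\alpha/A'$ and $\tilde x=y-th$. Then $\theta A't=4a^2$, and
$$A_{k+1}=(1-\theta)A+\theta A',\qquad A_{k+1}x^{k+1}=(1-\theta)Ax+\theta A'\tilde x.$$
Convexity at $y$ gives $A'f(y)\le Af(x)+\alpha f(u)+\alpha\langle\nabla f(y),z-u\rangle$. Together with Jensen's inequality, this yields
$$A_{k+1}(f(x^{k+1})-f(u))\le A(f(x)-f(u))+a\langle\nabla f(y),z-u\rangle+\theta A'(f(\tilde x)-f(y)).$$

Since $t\le4/\Lambda$ and $tH\le4w\tau$, we have $L_0t\le\frac14$ and $L_1tH\le\frac12$. Use (6) and the identity $2\langle\nabla f(y),h\rangle=G^2+H^2-\|h-\nabla f(y)\|^2$ to get
$$\begin{aligned}f(\tilde x)-f(y)&\le-t\langle\nabla f(y),h\rangle+t\big(\tfrac18H^2+\tfrac14GH\big)\\&\le-t\big(\tfrac38G^2+\tfrac14H^2-\tfrac12\|h-\nabla f(y)\|^2\big).\end{aligned}$$
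The projection is nonexpansive, so
$$\tfrac12\|z^{k+1}-u\|^2\le\tfrac12\|z-u\|^2-a\langle g,z-u\rangle+a^2G^2+a^2\|g-\nabla f(y)\|^2.$$
Combining the last three displays proves the lemma. ∎

### B.3 The whole run

**Lemma B.2.** Suppose that on $\mathcal E$ the input of Algorithm 1, which may be random, satisfies $A_0(f(x^0)-f(u))\le4D^2+A_0Y$ with $Y\ge0$. Then there is a random variable $Z\ge0$ with $\mathbb EZ\le C\lambda$ such that, on $\mathcal E$,
$$f(x^N)-f(u)\le\frac{8D^2}{A_0}(1+\tau)^{-N/4}+Y+Z.$$

*Proof.* Call step $k$ *clipped* if $a_k<\alpha_k$. In that case $a_kH_k=w$. Let $K$ count the clipped steps, and put $S_k=\sum_{i<k}a_i\langle\eta_i,u-z^i\rangle$.

On $\mathcal E$, the last bracket in Lemma B.1 is at most $4p_k^2+2q_k^2+G_k^2/6$. Sum that lemma over $k$ and apply (12). The terms $a_k^2G_k^2$ have total coefficient $-\frac12+\frac16+\frac14<0$, so we drop them. The bias contributes at most $A_N D\lambda/R=4\lambda A_N$.

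Next use $a_k^2\le A_N/\Lambda$ and $S_N\le D^2+S_N^2/(4D^2)$, and divide by $A_N$:
$$f(x^N)-f(u)\le\frac{8D^2-Kw^2}{A_N}+Y+4\lambda+\frac1\Lambda\sum_k(4p_k^2+2q_k^2)+\frac{S_N^2}{4D^2A_N}.\tag{13}$$

*The noise terms.* The term with $p_k,q_k$ has expectation at most $6Ns^2/\Lambda\le6\lambda$. The weight $A_{k+1}\ge A_k$ is known before $g^k$ is drawn, and $a_k^2/A_{k+1}\le1/\Lambda$. The cross term therefore vanishes in expectation, and
$$\mathbb E\frac{S_{k+1}^2}{A_{k+1}}\le\mathbb E\frac{S_k^2}{A_k}+\frac{s^2D^2}\Lambda.$$
So the last term of (13) has expectation at most $\lambda$. This estimate needs no lower bound on $A_N$, and thus also covers runs in which $A_N$ stays exponentially small.

*The first term.* If $K\ge N/2$, it is nonpositive, because $Nw^2=16D^2$. Otherwise one of two cases occurs.

- At least $N/4$ steps have $a_k=\tau A_k$. Then $A_N\ge A_0(1+\tau)^{N/4}$.
- At least $N/4$ steps have $a_k=\sqrt{A_k/\Lambda}\le\tau A_k$. At each of them $\Lambda A_k\ge1$, so $\sqrt{\Lambda A_k}$ grows by at least $\sqrt2-1$. Then $A_N\ge N^2/(100\Lambda)$.

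In the second case the first term is at most $800\Lambda D^2/N^2=C\lambda$, which we include in $Z$. ∎

To prove Theorem 3.1, apply Lemma B.2 with $u$ minimizing $f$ over $\mathbb B(R)$, $Y=0$ and $\nu=0$. ∎

**Location of the iterates.** Each $x^{k+1}$ is a convex combination of $x^k$ and a point within $4w$ of $Q$. If $N\ge2^{12}$, then $4w\le R$, so all iterates lie in $\mathbb B(3R)$.

## C The Warm Start (Proof of Theorem 4.1)

We work in the model of Section B.1, on the event $\mathcal E$. Let $u$ minimize $f$ over $Q$. For the normalized stage put
$$m=\min_km_k,\qquad \bar p=\max_k\max\{p_k,q_k\},\qquad \rho=5w\le D,\qquad \Gamma=\max_{\|x-u\|\le\rho}\|\nabla f(x)\|.$$
By (10), $\mathbb E\bar p^2\le2Ns^2$.

**Step 1: some batch is not too large.** We claim that
$$m\le\max\big\{\Lambda D,\sqrt N(\bar p+2\Gamma)\big\}.\tag{14}$$
Suppose not. Then $m_k=H_k\ge6\bar p$ for all $k$. Both batches at step $k$ lie within $G_k/6+H_k/6$ of $\nabla f(z^k)$. Consequently
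$$\tfrac57w\le a_kG_k\le\tfrac75w,\qquad a_k\|g^k\|\le2w.$$

Apply monotonicity of $\nabla f$ to the points $z^k$ and $u+\rho\nabla f(z^k)/G_k$. This gives
$$\langle\nabla f(z^k),z^k-u\rangle\ge\rho G_k-2D\Gamma.$$
Nonexpansiveness of the projection gives $\sum_ka_k\langle g^k,z^k-u\rangle\le D^2/2+2Nw^2$.

Combine these bounds with (12) and $a_k\le w/m$. Since $D=w\sqrt N/4$,
$$\frac{25}7Nw^2\le\rho\sum_ka_kG_k\le\frac32D^2+\frac52Nw^2+\frac{NwD(\bar p+2\Gamma)}m<3Nw^2.$$
This contradiction proves (14).

**Step 2: the input of Algorithm 1.** We have $G_j\le\frac65(m+\bar p)$ and $A_0=D/m\le1/\Lambda$. Hence
$$A_0(f(z^j)-f(u))\le A_0G_jD\le\tfrac65D^2+\tfrac65A_0\bar pD\le4D^2+A_0\bar p^2/\Lambda.$$
So Lemma B.2 applies with $Y=\bar p^2/\Lambda$, and $\mathbb EY\le2\lambda$.

**Step 3: the first summand.** The condition $N\ge2^{12}(1+\kappa)$ gives $L_1\rho\le\sqrt N$ and $\tau\ge32/\sqrt N$. Thus $(1+\tau)^{N/4}\ge256^{\sqrt N}$. By (7) and (14),
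$$m\le3\sqrt Ne^{\sqrt N}\big(\|\nabla f(u)\|+\Lambda D+\bar p\big).$$
Since $\sqrt N\ge64$,
$$\frac{8D^2}{A_0}(1+\tau)^{-N/4}\le32Rm\cdot256^{-\sqrt N}\le\frac R{N^2}\big(\|\nabla f(u)\|+\Lambda D+\bar p\big).$$
Inequality (8) absorbs the term with $\nabla f(u)$, and the other two have expectation at most $C\lambda$. Therefore
$$\mathbb E\big[(f(\hat x)-f_R)_+\mathbf 1_{\mathcal E}\big]\le C\lambda.\tag{15}$$
With $\nu=0$, this is Theorem 4.1. ∎

## D The Zero-Order Method (Proof of Theorem 5.1)

Let $f_\gamma(x)=\mathbb Ef(x+\gamma v)$, with $v$ uniform in the unit ball. This function is convex and $f_\gamma\ge f$. We apply Appendices B and C to $f_\gamma$, with radius $2R$ and
$$N=\lceil CN_*\rceil\ge 2^{12},\qquad\lambda=C\varepsilon,\qquad B=\Big\lceil Cd\log\frac N\beta+\frac{d(\sigma^2+L_0^2\gamma^2)R^2}{N\varepsilon^2}\Big\rceil.$$

**Smoothness of $f_\gamma$.** For $\|v\|\le1$,
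$$\|\nabla f(x+\gamma v)-\nabla f(x)\|\le L_0\gamma+\tfrac13\|\nabla f(x)\|.$$
Thus $G:=\|\nabla f_\gamma(x)\|\ge\frac23\|\nabla f(x)\|-L_0\gamma$, and
$$\|\nabla f(x+\gamma v)\|\le\bar G:=2G+3L_0\gamma.\tag{16}$$
We have $L_0+L_1\bar G\le2L_0+2L_1G$. Averaging Assumption 1.1 over $v$ shows that $f_\gamma$ is $(2L_0,2L_1)$-smooth.

**The comparator.** Let $u$ minimize $f$ over $\mathbb B(2R)$. By (6) and (8),
$$f_\gamma(u)\le f(u)+\tfrac12\gamma^2(L_0+L_1\|\nabla f(u)\|)\le f_R+\varepsilon.\tag{17}$$

For Algorithm 1 we also need the initial gap. A step of length $\gamma$ from the origin and (6) give $\frac56\gamma\|\nabla f(0)\|\le F+\varepsilon/2$. Hence
$$f_\gamma(0)\le f(0)+\tfrac12\varepsilon+\tfrac16\gamma\|\nabla f(0)\|\le f_R+\varepsilon+2F.$$
Let $u'$ be the first point of the segment $[0,u]$ with $f_\gamma(u')\le f_R+\varepsilon$. Then $f_\gamma(0)-f_\gamma(u')\le2F$.

**Bias and variance.** For a function $\phi$ write
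$$\mathsf D\phi=\frac d{2\gamma}\big(\phi(x+\gamma e)-\phi(x-\gamma e)\big)e.$$
The difference is odd in $e$. For $\phi\in C^1$, the Poincaré inequality therefore gives
$$\mathbb E\|\mathsf D\phi\|^2\le2d\,\mathbb E\|\nabla\phi(x+\gamma e)\|^2.$$
Estimator (5) is the sum of three parts.

1. The part $\mathsf D(f(\cdot,\xi)-f)$ has mean zero and second moment at most $2d\sigma^2$.
2. The part $\mathsf D\delta$ has norm at most $d\Delta/\gamma\le\sqrt d\,\varepsilon/R$. Its mean $b$ has norm at most $\varepsilon/R$, because $\mathbb E|\langle e,v\rangle|\le\|v\|/\sqrt d$.
3. The part $\mathsf Df$ has mean $\nabla f_\gamma(x)$, by the divergence theorem [12]. By (16), it has second moment at most $2d\bar G^2$ and is $2d\bar G$-Lipschitz in $e$.

Let $\nu_0$ be the centered batch mean of the third part. It is $2d\bar G/\sqrt B$-Lipschitz in $(e_1,\dots,e_B)$, and $\mathbb E\|\nu_0\|^2\le2d\bar G^2/B$.

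Put $\nu=(2G/\bar G)\nu_0$, or $\nu=0$ if $\bar G=0$. By (9),
$$\mathbb Ee^{\langle v,\nu\rangle}\le e^{16dG^2\|v\|^2/B},\qquad \mathcal P(\|\nu\|>G/6)\le\mathcal P(\|\nu_0\|>\bar G/12)\le e^{-cB/d}.$$
So (11) holds.

Let $\eta$ collect the remaining centered terms, including $\nu_0-\nu=(3L_0\gamma/\bar G)\nu_0$. Then
$$\mathbb E\|b+\eta\|^2\le\frac{\varepsilon^2}{R^2}+\frac{Cd}B\Big(\sigma^2+\frac{\varepsilon^2}{R^2}+L_0^2\gamma^2\Big)\lesssim\frac{N\varepsilon^2}{R^2}.$$
So (10) holds for a suitable $\lambda=C\varepsilon$.

**Conclusion.** If Algorithm 1 is run, apply Lemma B.2 to $f_\gamma$ and $u'$. If Algorithm 2 is run, apply (15) to $f_\gamma$ and use (17). In both cases $f\le f_\gamma$ gives the stated error. The method makes at most $8NB$ calls, all in $\mathbb B(6R+\gamma)$. ∎

## E Iterations and Exact Values (Proof of Theorem 5.2(a), (b))

Let $n$ be a large integer and put $k=\log n$. We construct a $(0,C_0)$-smooth instance, for an absolute constant $C_0\ge1$, with
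$$R=1000n^{3/2}k,\qquad\varepsilon=500nk.$$
Take the largest $n$ with $C_0R\le\kappa$, so that $n\asymp(\kappa/\log\kappa)^{2/3}$. Rescaling arguments and values gives the general case. Note that $R\le d^{1/3}$ and $nR^2\le d^{8/9}$.

We fix the random bits of the method and average over them at the end. We may assume that it respects its budgets and stays in $\mathbb B(10R)$ for all answers.

### E.1 A chain with variable spacing

Let $P$ be a uniformly random orthogonal projector of rank $\lfloor d/2\rfloor$. Let $V=(v_1,\dots,v_n)$ be a uniformly random orthonormal frame in $\ker P$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $U_0,\dots,U_n$ be independent with density $\pi(t)\propto\chi(k-|t|)/\cosh t$. They are centered and lie in $[-k,k]$. Moreover,
$$|\pi'(t)|\le\pi(t)+\frac Cn\mathbf 1_{\{k-1\le|t|\le k\}},\qquad \int|\pi^{(j)}|\le C\quad(j\le3).\tag{18}$$
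For $1\le i\le n$ define
$$H_i(y,s)=\mathbb E\max_{j\le i}\big\{y_j+U_j+(2n-j)(s+U_0)\big\},$$
$$\omega(x)=100\log\big(n^2+\cosh\|Px\|\big),\qquad \phi_i(x)=H_i\big(V^\top x,\omega(x)\big)+\sqrt{1+\|x\|^2/R^2}.$$
Write $H=H_n$ and $\phi=\phi_n$. The functions $H_i$ and $\omega$ are smooth and convex, and $H_i$ is increasing in $s$. Hence each $\phi_i$ is smooth and convex. By the AM–GM inequality,
$$\omega(x)\ge100k+50\|Px\|.$$

Call $x$ *$i$-safe* if $|\langle v_j,x\rangle|\le1+10\|Px\|$ for all $j\ge i$.

**Lemma E.1.**

1. If $x$ is $i$-safe, then $\phi=\phi_i$ within distance $1$ of $x$.
2. We have $\phi(0)\le405nk$ and $-1000nk\le\min_{\mathbb B(R)}\phi\le-594nk$. Also $\phi\ge0$ at $n$-safe points.
3. Everywhere, $\|\nabla\phi\|\ge\frac12n^{-1/2}$ and $\|\nabla^2\phi\|\le C\|\nabla\phi\|$.

*Proof.* (1) If $\|x'-x\|\le1$, then $|\langle v_j,x'\rangle|\le12+10\|Px'\|$ for $j\ge i$. At $x'$, piece $i$ therefore exceeds every later piece by at least $\omega(x')-3k-24-20\|Px'\|>0$.

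(2) We have $\omega(0)\le201k$, so $\phi(0)\le k+2n\cdot202k+1\le405nk$. At the point $-Rn^{-1/2}\sum_jv_j$, every piece is lower than at the origin by $1000nk$. This gives the upper bound on the minimum.

Jensen's inequality gives $\phi(x)\ge\max_j\langle v_j,x\rangle+n\omega(x)$. This is at least $-R/\sqrt n$ on $\mathbb B(R)$, and it is nonnegative at $n$-safe points.

(3) The vector $p=\nabla_yH$ lists the probabilities with which the pieces attain the maximum. Hence $\|p\|\ge n^{-1/2}$.

The matrix $\nabla^2_{yy}H$ has nonpositive off-diagonal entries and zero row sums. Moving one derivative onto $\pi$ and using (18) bounds its $j$th diagonal entry by $p_j+C/n$. By Gershgorin's theorem, $\|\nabla^2_{yy}H\|\le C\|p\|$. In the variable $s$ we have $n\le\partial_sH\le2n$, and $\partial_s^2H\le Cn$ by (18).

With $\rho=\|Px\|$, direct differentiation gives
$$\|\nabla\omega\|=\frac{100\sinh\rho}{n^2+\cosh\rho}\le100,\qquad \|\nabla^2\omega\|\le\frac{100\cosh\rho}{n^2+\cosh\rho}\le\frac{100}{n^2}+\|\nabla\omega\|.$$
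The last summand of $\phi$ has gradient norm at most $1/R$ and Hessian norm at most $1/R^2$. The vectors $Vp$ and $\nabla\omega$ are orthogonal, so
$$\|\nabla\phi\|\ge\tfrac12\big(\|p\|+n\|\nabla\omega\|\big).$$
Since $\nabla^2H\succeq0$, it is dominated by twice its block diagonal. The chain rule then gives $\|\nabla^2\phi\|\le C(\|p\|+n\|\nabla\omega\|)$. ∎

### E.2 Limiting the information in an exact value

An exact real number could reveal arbitrarily much about $(P,V)$. We prevent this with a small random change of the objective itself.

**A partition of unity.** Let $\psi_0:\mathbb R\to[0,1]$ be smooth and $1$-periodic. Choose it to vanish near the integers, to equal $1$ at distance at least $1/(2d+2)$ from them, and to have its first two derivatives bounded by $d^{\mathcal O(1)}$. For $0<h\le1/d$ consider the $d+1$ functions
$$\prod_{j=1}^d\psi_0\Big(\frac{x_j}h-\frac l{d+1}\Big),\qquad l=0,\dots,d.$$
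Each coordinate produces a factor below $1$ for at most one $l$. So at every point one of these functions equals $1$.

Divide the functions by their sum, and split each of them over the cubes of its grid. This gives a smooth partition of unity $\{\psi_z\}$ with three properties:

- $\psi_z$ is supported in the cube of side $h$ with center $z$;
- each point lies in at most $d+1$ supports;
- $\|\nabla^j\psi_z\|\le d^{\mathcal O(1)}h^{-j}$ for $j\le2$.

**The objective.** Let $J_z$ be the second-order Taylor polynomial of $\phi$ at $z$. Let $W_z$ be a polynomial of degree at most two in $x-z$ with standard Gaussian coefficients. All these coefficients are independent of each other and of $(P,V)$. Collect them in a vector $W$, and set
$$f=\phi+\sum_{z\in\mathbb B(11R)}\psi_z\big(J_z-\phi+h^3W_z\big).$$
Define $f_i$ from $\phi_i$ in the same way, with the same $W$. By Lemma E.1(1), $f=f_i$ near every $i$-safe point.

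On $\mathbb B(12R)$, the function $\phi$ and its first three derivatives are bounded by $d^{\mathcal O(1)}$. For $H$ this follows from (18). For $\omega$ it holds because the first three derivatives of $\cosh\|Px\|$ have norm at most $C\cosh\|Px\|$. Taylor's theorem gives
$$\|\nabla^j(J_z-\phi)\|\le d^{\mathcal O(1)}h^{3-j}\quad\text{on the support of }\psi_z,\qquad j\le2.$$

Suppose $\|W\|_\infty\le d$. Then $f-\phi$ and its first two derivatives are bounded by $d^{C_1}h$, where $C_1$ is absolute. Take $h=d^{-C_1-3}$. The vector $W$ then has $d^{\mathcal O(d)}$ entries, so $\|W\|_\infty\le d$ holds with probability at least $0.9$. On this event $f$ is a valid instance:

- It is convex, since $\nabla^2\phi\succeq cR^{-2}I\succeq d^{-3}I$ on $\mathbb B(12R)$ and $f=\phi$ elsewhere.
- It is $(0,C_0)$-smooth, by Lemma E.1(3).
- It satisfies $f(0)-f_R\le5\varepsilon$, and no $n$-safe point is an $\varepsilon$-solution, by Lemma E.1(2).

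Below we do not condition on this event.

**Lemma E.2.** Suppose the method makes $T\le d^2$ value queries. Its queries and output are functions of a vector $Y\in\mathbb R^T$ with the following property. The density of $Y$ given $(P,V)$ is bounded by a fixed function of integral at most $d^{CT}$.

*Proof.* On $\mathbb B(10R)$ we have
$$f(x)=\sum_z\psi_z(x)\big(J_z(x)+h^3W_z(x)\big)=\langle a(x),\mu+W\rangle.$$
Here $a(x)$ is a nonrandom vector with at most $d^4$ nonzero entries. The vector $\mu$ lists the Taylor coefficients divided by $h^3$. It depends only on $(P,V)$, and $\|\mu\|_\infty\le d^{\mathcal O(1)}$.

Apply Gram–Schmidt to the vectors $a(x)$ of the successive queries. This gives unit vectors $e_t$, and we put $Y_t=\langle e_t,\mu+W\rangle$. If a query adds no new direction, its answer is already determined, and we let $Y_t$ be an independent standard Gaussian.

The vector $Y$ determines all the answers. Each $e_t$ is a function of $Y_1,\dots,Y_{t-1}$ and has at most $d^6$ nonzero entries. Given $(P,V)$ and the past, $Y_t$ is therefore Gaussian with variance $1$ and mean in $[-K,K]$, where $K=d^{\mathcal O(1)}$.

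The pointwise supremum of these Gaussian densities has integral at most $1+K$. Taking the product over $t$ proves the lemma. ∎

### E.3 Each round reveals one direction

Let *run $i$* be the run of the method on $f_i$. Its points, meaning its queries and output, depend only on $(P,W,v_1,\dots,v_i)$. Given these variables, each $v_j$ with $j>i$ is uniform on the unit sphere of a subspace of dimension at least $d/3$.

Let $\mathcal G$ be the event that
$$\|\Pi_Sv_j\|\le\frac1{10R}$$
for all $i<j$ and every subspace $S$ spanned by at most $n$ points of run $i$. The conditional mean of $\|\Pi_Sv_j\|$ is at most $\sqrt{3n/d}\le1/(20R)$. By (9),
$$\mathcal P(\mathcal G^c)\le n^2(T+1)^ne^{-cd/R^2}\le0.05.$$
The last step uses $d/(nR^2)\ge d^{1/9}$ and $T\le\exp(d^{1/10})$.

Suppose that $\mathcal G$ holds and that the output on $f$ is not $n$-safe. Treat the output as round $N+1$. Let $x_i$ be the first point of the true run that is not $i$-safe.

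Up to and including the round of $x_i$, the true run and run $i$ have the same points. On $\mathcal G$, these points satisfy $|\langle v_j,x\rangle|\le1$ for $j>i$. This has two consequences:

- $x_{i+1}$ belongs to a later round than $x_i$, so $N\ge n-1$;
- $|\langle v_i,x_i\rangle|>1+10\|Px_i\|$.

If $N<n-1$, the method therefore succeeds with probability at most $0.05/0.9$ on average over valid instances. This proves (a).

Next let $S_i=\operatorname{span}(x_1,\dots,x_{i-1})$. For $i\ge2$ these points belong to run $i-1$, and $S_1=\{0\}$. Hence $|\langle v_i,\Pi_{S_i}x_i\rangle|\le1$, and so
$$\operatorname{dist}(x_i,S_i)>10\|Px_i\|.$$
Thus $X=(x_1,\dots,x_n)$ has full rank. By Hadamard's inequality,
$$\det(X^\top PX)\le\prod_i\|Px_i\|^2\le100^{-n}\prod_i\operatorname{dist}(x_i,S_i)^2=100^{-n}\det(X^\top X).\tag{19}$$

### E.4 Each direction costs about $d$ values

**Lemma E.3.** A fixed full-rank matrix $X\in\mathbb R^{d\times n}$ satisfies $\det(X^\top PX)\le100^{-n}\det(X^\top X)$ with probability at most $2e^{-dn/9}$.

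*Proof.* The ratio of the determinants depends only on the column span of $X$. By rotation invariance, we may fix $P$ and take $X$ standard Gaussian.

By the AM–GM inequality and a Chernoff bound,
$$\det(X^\top X)\le(\|X\|_F^2/n)^n\le(4d)^n$$
except with probability $e^{-dn/2}$.

By Gram–Schmidt, $\det(X^\top PX)$ is a product of $n$ independent chi-square variables, each with at least $3d/8$ degrees of freedom. For $m=\lfloor d/8\rfloor$ and $q\ge3d/8$,
$$\mathbb E(\chi_q^2)^{-m}=\prod_{j=1}^m(q-2j)^{-1}\le(8/d)^m.$$
Markov's inequality gives
$$\mathcal P\big(\det(X^\top PX)\le(d/25)^n\big)\le(8/25)^{mn}\le e^{-dn/9}.$$
A union bound finishes the proof. ∎

Now let $T\le c\,dn/\log d$, so that $T\le d^2\le\exp(d^{1/10})$. For a fixed value of $Y$, the $T+1$ points of the run are fixed, and they have at most $2^{T+1}$ subsets. Integrate Lemma E.3 against the dominating function of Lemma E.2. The probability that some $n$ linearly independent points of the run satisfy the determinant inequality in (19) is at most
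$$d^{CT}\cdot2^{T+1}\cdot2e^{-dn/9}\le0.05,$$
provided $c$ is small enough.

By Section E.3, the output is $n$-safe with probability at least $0.9$. The average success probability over valid instances is thus at most $1/9$. This proves (b). ∎

## F Stochastic and Adversarial Noise (Proof of Theorem 5.2(c), (d))

### F.1 Stochastic noise

This is a version of the argument in [13] for our criterion. Let $\mu=4\varepsilon/R$, and take
$$\vartheta\sim\mathcal N(0,\mu^2I/d),\qquad \xi\sim\mathcal N(\vartheta,\sigma^2I/d),\qquad f(x,\xi)=\langle\xi,x\rangle.$$
For each sample, reveal its projection onto the span of its query points. The posterior of $\vartheta$ is Gaussian with precision $\frac d{\mu^2}I+\frac d{\sigma^2}S$, where $S\succeq0$ and $\operatorname{tr}S\le2T$.

The trace of the covariance thus drops by at most $2\mu^4T/(d\sigma^2)$. This quantity bounds the expected squared norm of the posterior mean. Hence
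$$\mathbb E\langle\vartheta,\hat x\rangle^2\le100R^2\Big(\frac{\mu^2}d+\frac{2\mu^4T}{d\sigma^2}\Big)\le\frac{\varepsilon^2}{10}$$
whenever $T\le c\,d\sigma^2R^2/\varepsilon^2$.

With probability at least $0.9$ we have $2\varepsilon\le R\|\vartheta\|\le5\varepsilon$. Such instances are valid, and success on them requires $\langle\vartheta,\hat x\rangle\le-\varepsilon$. By Markov's inequality, their average success probability is at most $1/9$. ∎

### F.2 Adversarial noise

Write points as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $v$ be a uniformly random unit vector in $\mathbb R^{d-1}$, and put
$$\theta=\sqrt{\frac{2\log(8T+8)}{d-1}},\qquad r=\frac{8R\log\kappa}\kappa,\qquad\mu=\frac\varepsilon{20R},\qquad b=\frac{L_1}4.$$
The hypotheses give $\theta R\le r\le R/10$. Define
$$h(x)=\max\{\langle y,x\rangle:\|y\|\le1,\ |\langle y,v\rangle|\le\theta\},\qquad g_0(x)=4\varepsilon\max\Big\{-1,-\frac{\langle v,x\rangle}R,\frac{h(x)}r-2\Big\},$$
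$$\Omega(x)=\frac\mu b\big(e^{b\|x\|}-1-b\|x\|\big),\qquad g(x)=\min_y\{g_0(y)+\Omega(x-y)\}.$$
The objective is $f(x,t)=g(x)+\mu t$.

The function $g_0$ is convex and $4\varepsilon/r$-Lipschitz. Along $v$ it is $4\varepsilon/R$-Lipschitz. Its minimum is $-4\varepsilon$, attained at $Rv$. The infimal convolution $g$ inherits all these properties. Since $g(0)\le0$, we get $f_R\le-4\varepsilon$ and $f(0)-f_R\le5\varepsilon$.

**Smoothness.** The minimizer $y$ in the definition of $g(x)$ is characterized by $p:=\nabla\Omega(x-y)\in\partial g_0(y)$, and then $\nabla g(x)=p$.

We have $0\prec\nabla^2\Omega\preceq b(\mu+\|\nabla\Omega\|)I$. So the Jacobian of $(\nabla\Omega)^{-1}$ at $p$ is at least $I/(b(\mu+\|p\|))$. For a second point $x'$, monotonicity of $\partial g_0$ gives
$$\langle p-p',x-x'\rangle\ge\langle p-p',(x-y)-(x'-y')\rangle\ge\frac{\|p-p'\|^2}{b(\mu+\|p\|+\|p-p'\|)}.$$
For $\|x-x'\|\le1/L_1$ this yields $\|p-p'\|\le\frac13L_1(\mu+\|p\|)\|x-x'\|$. Since $\|\nabla f\|^2=\mu^2+\|p\|^2$, the function $f$ is $(0,L_1)$-smooth.

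At radius $r$ we have $\|\nabla\Omega\|=\mu(\kappa^2-1)\ge4\varepsilon/r$. Hence the minimizer always satisfies $\|x-y\|\le r$.

**Hiding $v$.** Call $x$ *typical* if $|\langle v,x\rangle|\le\theta\|x\|$. For such $x$ we have $h(x)=\|x\|$. Let $\bar g(\rho)$ be the value of $g$ at points of norm $\rho$ orthogonal to $v$. By symmetry, $\bar g$ does not depend on $v$.

*First case: $x$ is typical and $\|x\|\ge4r$.* Choose $y\in[0,x]$ with $\|\nabla\Omega(x-y)\|=4\varepsilon/r$. Then $y$ is typical and $\|y\|\ge3r$, so the third piece of $g_0$ is active and positive at $y$. The vector $\nabla\Omega(x-y)=\frac{4\varepsilon}r\frac y{\|y\|}$ is a subgradient there, so $y$ is the minimizer. Hence $g(x)=\bar g(\|x\|)>0$.

*Second case: $x$ is typical and $\|x\|\le4r$.* The minimizer has norm at most $5r$, so $g(x)\ge-20\varepsilon r/R\ge-2\varepsilon$. Project $x$ onto $v^\perp$, then rescale it to its original norm. These two moves have lengths at most $4r\theta$ and $4r\theta^2$, and the first is along $v$. The Lipschitz bounds give
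$$|g(x)-\bar g(\|x\|)|\le\frac{16\varepsilon\theta r}R+16\varepsilon\theta^2\le\frac{32\varepsilon\theta r}R.$$

Suppose now that $\Delta\ge32\varepsilon\theta r/R$. The oracle may then answer $\bar g(\|x\|)+\mu t$ whenever $x$ is typical, and answer exactly elsewhere.

Consider the run in which every answer is $\bar g(\|x\|)+\mu t$. It is independent of $v$. By the cap bound, all its $T+1$ points are typical with probability at least $3/4$. In that case it coincides with the true run, and the output satisfies
$$f\ge-2\varepsilon-10R\mu>f_R+\varepsilon.$$
So the method is not successful. A successful method therefore has $\Delta<32\varepsilon\theta r/R=256\varepsilon\theta\log\kappa/\kappa$, which proves (d). ∎
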